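# On the Cost of Within-View Negative Pairs in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive loss may take its negative pairs only across the two views, as CLIP and SigLIP do, or also within each view, as SimCLR does. Within-view negatives have been recommended as a remedy for misaligned positive pairs and for the modality gap. This paper determines what they cost. Suppose the two views satisfy $r$ polynomial constraints and are observed at noise level $\delta$, and let $k\le r$ be the dimension of the largest variable that each clean view determines exactly. Under regularity conditions, we prove two results. First, in large-batch settings, cross-view negatives extract $r\log(1/\delta)+O(1)$ nats, essentially all of the mutual information, in a fixed embedding dimension. With within-view negatives the optimum is $k\log(1/\delta)+O(1)$, however large the dimension. Second, in mini-batch settings with $k<r$, within-view negatives can raise the dimension needed for bounded loss from a constant to a power of the batch size.

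## 1. Introduction

Contrastive learning (CL) trains encoders so that two views of one instance are more similar than views of different instances (Oord et al., 2018; Chen et al., 2020; Radford et al., 2021; Zhai et al., 2023). Its losses differ in which negative pairs they use. A *cross-view* negative pairs an image with another caption, while a *within-view* negative pairs an image with another image.

Lee et al. (2025) made this choice an explicit parameter of the loss. They showed that some cross-view losses leave positive pairs misaligned, and that within-view negatives restore alignment. They therefore recommend including them. Mager et al. (2026) propose a similar remedy for the modality gap.

In the model of Lee et al., different instances have disjoint sets of views, so each view identifies its instance. Whatever one view says about the other is then contained in a variable that both can compute. Paired data need not be like this. If two sensors report perpendicular axes of a randomly oriented object, the readings obey an exact constraint, yet no nonconstant quantity can be computed from each reading alone with the same result.

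We show that this distinction decides the cost of within-view negatives. The contributions are as follows.

- In large-batch settings, cross-view negatives attain the mutual information up to a constant. With within-view negatives, the objective is capped by the information that the views carry about their *common variable*, in the sense of Gács and Körner (1973), plus a constant. The cap holds for all encoders, dimensions and temperatures, and it is tight. It also applies to every method that makes the two embedding distributions equal.
- In mini-batch settings, the cap holds up to $O(\log d)$ in dimension $d$, for softmax and sigmoid losses and every batch size $m$. This term is necessary: the dimension needed for bounded loss can be $m^{\Theta(1)}$ with within-view negatives and $O(1)$ without them.
- We give data on which every near-optimal cross-view model retrieves almost perfectly, while every near-optimal model with within-view negatives almost always fails.

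## 2. Related Work

**Contrastive Loss and Mutual Information.** InfoNCE gives a lower bound on mutual information, which is tight for unrestricted critics and large batches (Oord et al., 2018; Poole et al., 2019). A shared encoder can only represent positive semidefinite kernels (Johnson et al., 2023). We compute, up to an additive constant, how much information this kind of restriction loses.

**Understanding CL Through Shared Latent Variables.** Wang and Isola (2020) describe the large-batch optimum when perfect alignment is possible. Von Kügelgen et al. (2021) and Daunhawer et al. (2023) show that CL identifies a latent variable shared by the views, and Gui et al. (2025) show that it adapts to the dimension of that variable. These works take a shared variable as their starting point. Our subject is the dependence that no shared variable explains.

**Modality Gap and Asymmetry.** The modality gap was documented by Liang et al. (2022) and derived for the sigmoid loss by Bangachev et al. (2025). Jiang et al. (2023) show that exact alignment can discard information specific to one modality. In our results, the information lost is mutual to both. The nearest precedents for our dimension bound are worst-case results on asymmetric hashing (Neyshabur et al., 2013) and on the sphericity of graphs (Bilu and Linial, 2005).

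**Sources of the Method.** Witsenhausen (1975) connected common variables with maximal correlation. Lemma A.1 adapts the iteration argument for averaging operators of Ricci and Stein (1988) and Christ et al. (1999). We prove the version that we need.

## 3. Problem Setup

Let $(X,Y)$ be a positive pair with marginals $p_X,p_Y$. Arbitrary measurable encoders produce unit vectors $u=f(X)$ and $v=g(Y)$ in $\mathbb R^d$, where $d\ge2$. A batch consists of $m\geq2$ independent copies $(u_i,v_i)$. Following Lee et al. (2025), we take $(c_1,c_2)\in\{(1,0),(0,1),(1,1)\}$, where $c_1$ switches on cross-view negatives and $c_2$ switches on within-view negatives.

**Definition 3.1 (Softmax Loss).** For an inverse temperature $\beta>0$, the loss $\mathcal L_m$ is the average of
$$\mathbb E\log\Big(1+\sum_{j=2}^m\big[c_1e^{\beta u_1^\top(v_j-v_1)}+c_2e^{\beta u_1^\top(u_j-v_1)}\big]\Big)$$
and the same expression with $u$ and $v$ exchanged.

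**Definition 3.2 (Sigmoid Loss).** With $\operatorname{sp}(x)=\log(1+e^x)$ and a bias $b\in\mathbb R$,
$$\mathcal L_m=\mathbb E\operatorname{sp}(b-\beta u_1^\top v_1)+(m-1)\,\mathbb E\Big[c_1\operatorname{sp}(\beta u_1^\top v_2-b)+\tfrac{c_2}2\operatorname{sp}(\beta u_1^\top u_2-b)+\tfrac{c_2}2\operatorname{sp}(\beta v_1^\top v_2-b)\Big].$$

For either loss, we call $V_m=\log m-\mathcal L_m$ the *extracted information*. For the softmax loss, it converges as $m\to\infty$ to
$$V_\infty=\beta\,\mathbb E\,u^\top v-\tfrac12\mathbb E\log\mathbb E'\big[c_1e^{\beta u^\top v'}+c_2e^{\beta u^\top u'}\big]-\tfrac12\mathbb E\log\mathbb E'\big[c_1e^{\beta v^\top u'}+c_2e^{\beta v^\top v'}\big],$$
where $\mathbb E'$ averages over an independent pair $(u',v')$. For $m\le\infty$, let $J_m(d)$ be the supremum of $V_m$ over all encoders into $\mathbb R^d$, all $\beta$ and all $b$.

**Definition 3.3 (Regular Two-View Data).** Let $\mathcal X,\mathcal Y,\mathcal C$ be compact connected real-analytic submanifolds of Euclidean spaces, with $\dim\mathcal C=k\ge0$. A clean pair $(X^\circ,Y^\circ)$ is *regular* if the following conditions hold.

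1. It has a smooth positive density on an analytic submanifold $\mathcal Z\subset\mathcal X\times\mathcal Y$ of codimension $r$. This submanifold is the zero set of a polynomial map $\Psi$ whose differential on $\mathcal X\times\mathcal Y$ has rank $r$ along $\mathcal Z$.
2. The projections of $\mathcal Z$ onto $\mathcal X$ and $\mathcal Y$ are submersions with connected fibers.
3. There are analytic submersions $\pi_X:\mathcal X\to\mathcal C$ and $\pi_Y:\mathcal Y\to\mathcal C$ with $\pi_X(x)=\pi_Y(y)$ on $\mathcal Z$. Whenever $\pi_X(x)=\pi_X(x')$, there is a *chain* $x=x_0,y_1,x_1,\dots,y_l,x_l=x'$ with all $(x_{i-1},y_i)$ and $(x_i,y_i)$ in $\mathcal Z$.

We call $C=\pi_X(X^\circ)=\pi_Y(Y^\circ)$ the *common variable*.

Condition 3 says that $C$ labels the connected components of the graph of positive pairs. If the graph is connected, then $\mathcal C$ is a point and $k=0$.

The observed views $X,Y$ come from $X^\circ,Y^\circ$ through independent channels. Our upper bounds for within-view negatives allow arbitrary channels, including nonlinear rendering and random augmentation. For matching rates we use *$\delta$-noise*: each view is uniform on the geodesic ball of small radius $\delta$ around its clean value.

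The clean pair is assumed regular throughout Sections 4 and 5. The constants $d_0$ and $K$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the clean model. The value of $K$ may change between statements.

**Example 3.4 (Content and Style).** Let $X^\circ=(C,S)$ and $Y^\circ=(C,S')$, where $(C,S,S')$ has a smooth positive density on a product of manifolds. Then $k=r$.

**Example 3.5 (Perpendicular Axes).** Let $(X^\circ,Y^\circ)$ be a uniformly random pair of perpendicular unit vectors in $\mathbb R^3$. Here $\Psi(x,y)=x^\top y$ and $r=1$. Any two vectors have a common perpendicular, so $k=0$.

**Remark 3.6.** The set $\mathcal Z$ lies in the connected manifold $\{\pi_X(x)=\pi_Y(y)\}$, which has codimension $k$. Hence $k\le r$, with equality exactly when the two sets coincide. Products of the two examples realize every pair $k\le r$.

## 4. Similarities of Positive and Hard Negative Pairs

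Lee et al. (2025) compare positive pairs with randomly drawn negative pairs. We compare them with *selected* negative pairs, and measure how selective one has to be.

**Definition 4.1 (Sampler).** A *within-view sampler* is a pair of Markov kernels, one drawing a candidate $X'$ from the anchor $X$ and one drawing $Y'$ from $Y$. A *cross-view sampler* draws $Y'$ from $X$ and $X'$ from $Y$.

Let $q$ be the density of a kernel with respect to the marginal law of the candidate's view. The *mean cost* is $\mathbb E\log q$, averaged over the two kernels. The *peak cost* is the logarithm of the essential supremum of both densities.

A sampler *matches* $(f,g)$ if the expected similarity of anchor and candidate, averaged over the two kernels, is at least $\mathbb E\,u^\top v$.

**Lemma 4.2.** *Suppose a sampler matches $(f,g)$ and the loss includes negatives of its type. Then, for all $\beta$ and $b$, $V_\infty$ is at most its mean cost and every $V_m$ is at most its peak cost.*

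For cross-view negatives, the true conditional laws match all encoders and have mean cost $I(X;Y)$. This recovers the usual bound. The main step of this paper is that within-view samplers can be much cheaper. Write
$$I_C=\tfrac12I(X;C)+\tfrac12I(Y;C),\qquad I_C^{\max}=\log\max\Big\{\Big\|\frac{dp_{X|C}}{dp_X}\Big\|_\infty,\Big\|\frac{dp_{Y|C}}{dp_Y}\Big\|_\infty\Big\}.$$

**Theorem 4.3.** *For arbitrary channels, the following hold.*

*(i) A single within-view sampler of mean cost at most $I_C+K$ matches all encoders in all dimensions.*

*(ii) Every pair of encoders into $\mathbb R^d$ is matched by a within-view sampler of peak cost at most $I_C^{\max}+K\log d$.*

The sampler in (i) draws a candidate that has the same common variable as the anchor and lies near it, at a random resolution $2^{-j}$. Once $C$ is fixed, features at resolution $2^{-j}$ turn out to have correlation $O(2^{-sj})$ across the views, for some $s>0$. The sampler therefore needs this resolution only with exponentially small probability, and pays only $O(j)$ for it.

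## 5. Behavior of Optimal Embeddings

We treat large batches first and mini-batches second. All proofs are in Appendix A.

### 5.1. Large-Batch Contrastive Learning

**Theorem 5.1 (Mutual versus Common Information).** *If $c_2=1$, then $J_\infty(d)\le I_C+K$ for arbitrary channels and every $d$. Under $\delta$-noise, uniformly over $d\ge d_0$,*
$$J_\infty(d)=\begin{cases} r\log(1/\delta)+O(1)=I(X;Y)+O(1), & c_2=0,\\[2pt] k\log(1/\delta)+O(1), & c_2=1.\end{cases}$$

By Remark 3.6, within-view negatives have bounded cost exactly when the views satisfy no constraint beyond sharing $C$. Each further constraint is worth $\log(1/\delta)$ nats to a cross-view loss, and only $O(1)$ once within-view negatives are added. Enlarging the encoder does not recover the difference.

**Example 5.2.** For perpendicular axes without noise, take
$$f(x)=\sqrt{3/2}\,\big(xx^\top-I/3\big),\qquad g(y)=-\sqrt{3/2}\,\big(yy^\top-I/3\big).$$
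These are unit vectors in the five-dimensional space of traceless symmetric matrices, with similarity $\tfrac12-\tfrac32(x^\top y)^2$. The positive almost surely outranks every cross-view negative, so $J_\infty(5)=\infty$ when $c_2=0$. When $c_2=1$, we have $J_\infty(d)\le4\log2$, or four bits, for every $d$ (Appendix A.5).

If $u$ and $v$ have the same distribution, the losses with $(c_1,c_2)=(1,0)$ and $(0,1)$ coincide. This gives the following consequence.

**Corollary 5.3 (Closing the Modality Gap).** *If $u$ and $v$ have the same distribution, then $V_\infty\le I_C+K$ even when $c_2=0$.*

Thus, when $k<r$ and $\delta$ is small, every near-optimal cross-view model must embed the two views with different distributions. The corollary also covers every shared encoder applied to identically distributed views.

### 5.2. Mini-Batch Contrastive Learning

A finite batch can miss the rare hard negatives used in Theorem 4.3(i). The next result limits how much an encoder can gain from this.

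**Theorem 5.4.** *Consider either loss and any finite $m\ge2$. If $c_2=1$, then $J_m(d)\le I_C^{\max}+K\log d$ for arbitrary channels and every $d$. Under $\delta$-noise, for $d\ge d_0$,*
$$J_m(d)=\begin{cases}\min\{\log m,\ r\log(1/\delta)\}+O(1), & c_2=0,\\[2pt] \min\{\log m,\ k\log(1/\delta)\}+O(\log d), & c_2=1.\end{cases}$$

**Effect of Embedding Dimension.** The term $O(\log d)$ cannot be removed. The lost information can be bought back at a finite batch size, and the price in dimension is polynomial.

**Theorem 5.5.** *Suppose $k<r$, and consider either loss under $\delta$-noise with $\delta=(m\log m)^{-1/r}$. Fix a target $L\ge K$. For all large $m$, the least dimension in which $\inf\mathcal L_m\le L$ is at most $d_0$ if $c_2=0$, and lies between $m^{1/K}$ and $m^K$ if $c_2=1$.*

## 6. Effect on Retrieval

A small value of $V_\infty$ does not by itself imply poor cross-view retrieval, since tiny differences in similarity can still rank correctly. The harm appears when the encoder must choose between features.

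Let each view consist of one perpendicular axis under $\delta$-noise, together with a standard Gaussian vector in $\mathbb R^d$. The Gaussian vectors $G,G'$ are independent of the axes and jointly Gaussian with $\mathbb E\,GG'^\top=\tfrac34I$. The embedding dimension is also $d$. The *accuracy* at gallery size $M$ is the probability that $u_1^\top v_1>u_1^\top v_j$ for all $2\le j\le M$.

**Theorem 6.1.** *For every $\varepsilon>0$ there are $d$ and $M_0$ with the following property. Let $M\ge M_0$, let $\delta$ be sufficiently small, and let $(f,g,\beta)$ satisfy $V_\infty\ge J_\infty(d)-1$. Then the accuracy is at least $1-\varepsilon$ if $c_2=0$, and at most $\varepsilon$ if $c_2=1$.*

The gallery here contains only cross-view candidates. Within-view negatives steer the encoder toward the Gaussian features, which are more strongly correlated than the axes but far less informative.

## 7. Conclusion

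For regular two-view data, the choice of negative pairs determines which notion of information a contrastive loss measures. Cross-view negatives give mutual information, and within-view negatives give information about the common variable. The remedy of Lee et al. (2025) has bounded cost precisely when that variable accounts for every constraint between the views.

The results concern population objectives rather than training dynamics, and their constants depend on the data. Two questions remain open. The first is the exact exponent in Theorem 5.5. The second is how much of the dependence in real paired data lies beyond a common variable.

## A. Proofs

### A.1. Proof of Lemma 4.2

Dropping one type of negatives only lowers the loss, so we keep only the sampler's type. We write the within-view case. The cross-view case is identical.

The Donsker–Varadhan inequality gives, for each anchor $x$ and kernel $Q$,
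$$\log\mathbb E'e^{\beta f(x)^\top u'}\ge\beta\,\mathbb E_{X'\sim Q(\cdot|x)}f(x)^\top f(X')-\mathrm{KL}\big(Q(\cdot|x)\,\|\,p_X\big).$$
Averaging over anchors and over the two views bounds $V_\infty$ by the mean cost.

Now suppose that both densities are at most $\Lambda$, so $\Lambda\ge1$.

*Softmax loss.* Keep the $j$-th negative with probability $q(X_j|X_1)/\Lambda$, and discard the others. The number $n$ kept is $\mathrm{Binomial}(m-1,1/\Lambda)$ and is independent of $(X_1,Y_1)$. Given $n$ and $(X_1,Y_1)$, the kept negatives have law $Q(\cdot|X_1)$.

The function $\log(1+\sum_je^{t_j})$ is convex. The first half of the loss is therefore at least $\mathbb E\log(1+ne^{\Delta_X})$, where $\Delta_X=\beta\,\mathbb E[f(X)^\top f(X')-u^\top v]$. The same holds for the second half with $\Delta_Y$. Since $\Delta_X+\Delta_Y\ge0$, convexity gives
$$\mathcal L_m\ge\mathbb E\log(1+n)\ge-\log\mathbb E\frac1{1+n}\ge\log\frac m\Lambda .$$

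*Sigmoid loss.* Put $x=\beta\,\mathbb E\,u^\top v-b$ and $a=(m-1)/\Lambda$. Since $\operatorname{sp}$ is nonnegative, increasing and convex,
$$\mathcal L_m\ge\operatorname{sp}(-x)+a\operatorname{sp}(x).$$
The minimum over $x$ is $\log(1+a)+a\log(1+1/a)$, which is at least $\log(m/\Lambda)$. ∎

### A.2. Correlation of Fine Features

By Ehresmann's theorem, $\pi_X$ is a fiber bundle. Let $p=\dim\mathcal X-k$ be the dimension of its compact fiber. This fiber has nested Borel partitions, trivial at level $0$, whose level-$j$ cells have diameter $\lesssim2^{-j}$ and volume $\gtrsim2^{-jp}$ (Christ, 1990). Transport them to all fibers by finitely many local trivializations. Each level-$j$ cell then has conditional probability $\gtrsim2^{-jp}$ given $C$.

Let $W_j$ consist of $C$ and the label of the level-$j$ cell containing $X^\circ$. Put $\Pi_j=\mathbb E[\,\cdot\,|W_j]$, so that $\Pi_0=\mathbb E[\,\cdot\,|C]$. Make the same construction for $Y^\circ$. Finally, let $Ph=\mathbb E[h(X^\circ)|Y^\circ]$.

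**Lemma A.1.** *There are $\rho<1$ and $s>0$ such that, in operator norm on $L^2$,*
$$\|P(I-\Pi_0)\|\le\rho,\qquad\|P(I-\Pi_j)\|\lesssim2^{-sj}.$$
*The same holds with the views exchanged.*

*Proof.* If $p=0$, the fibers are connected by conditions 2 and 3. They are then points, so $\Pi_0=I$. Assume $p\ge1$.

Let $T=P^*P$. This is the Markov operator that draws $y$ given $x$, and then $x'$ given $y$. Let $\Omega_l$ be the set of chains of length $l$, and let $\Omega_l(x)$ be those starting at $x$. By condition 2, $\Omega_l$ is a tower of analytic bundles with compact connected fibers. Each $\Omega_l(x)$ is thus a compact connected analytic manifold.

The Markov chain started at $x$ has a law $\omega_x$ on $\Omega_l(x)$, whose density is positive and smooth, also in $x$. Let $\Phi_x$ send a chain to its endpoint, viewed as a point of the fiber of $\pi_X$ through $x$. Then
$$T^lh(x)=\int h\circ\Phi_x\,d\omega_x .$$
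Call a chain *nondegenerate* if $D\Phi_x$ is surjective at it.

*Step 1: nondegenerate chains.* Every extension of a nondegenerate chain is nondegenerate. Indeed, take a vector in $\ker D\pi_X$ at the new endpoint. Both projections of $\mathcal Z$ are submersions, so we can follow this vector back along the added steps through tangent vectors of $\mathcal Z$. Since $\pi_X=\pi_Y$ on $\mathcal Z$, we reach a vector in $\ker D\pi_X$ at the old endpoint, and that vector lifts by assumption.

By condition 3, the fiber through $x$ is the countable union of the sets $\Phi_x(\Omega_l(x))$. Sard's theorem therefore gives a nondegenerate chain starting at $x$. By extending it, we join every pair in the compact manifold
$$\mathcal D=\{(x,x'):\pi_X(x)=\pi_X(x')\}$$
by a nondegenerate chain.

At such a chain, the map $(x_0,x_l):\Omega_l\to\mathcal D$ is a submersion. The pairs joined in this way at length $l$ therefore form an open set. These sets increase with $l$, because we may append a step that returns to the same point. By compactness, one $l$ works for all pairs. Fix it.

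*Step 2: the first bound.* A submersion is locally a coordinate projection. Hence the transition law of $T^l$ has a component with density bounded below near each point of $\mathcal D$. By compactness,
$$T^l=\kappa\Pi_0+(1-\kappa)T'$$
for some $\kappa\in(0,1)$ and a Markov operator $T'$ that preserves the law of $X^\circ$. So $\|T^l(I-\Pi_0)\|\le1-\kappa$. Since $T$ is positive semidefinite, Jensen's inequality for its spectral measure gives, for $\|h\|=1$,
$$\|Ph\|^2=\langle h,Th\rangle\le\langle h,T^lh\rangle^{1/l}.\tag{1}$$
This proves the first bound.

*Step 3: nearly degenerate chains are rare.* The function $\Theta=\det(D\Phi_xD\Phi_x^*)$ is analytic on $\Omega_l$. It does not vanish identically on any of the connected manifolds $\Omega_l(x)$. So each point of $\Omega_l$ has a neighborhood on which some directional derivative of $\Theta$ along $\Omega_l(x)$, of finite order and possibly order zero, is bounded away from zero.

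We use the one-variable sublevel estimate (see Carbery et al., 1999): if $|\varphi^{(a)}|\ge1$ on an interval and $a\geq1$, then $\{|\varphi|\le\tau\}$ has measure at most $C_a\tau^{1/a}$. Fubini's theorem and compactness now give $\alpha>0$ with
$$\omega_x(\Theta\le2\tau)\lesssim\tau^\alpha\qquad\text{for all }x\text{ and }0<\tau\le1.\tag{2}$$

*Step 4: the remaining chains have a smooth endpoint law.* Let $\chi\in[0,1]$ be a fixed smooth function of $\Theta/\tau$, equal to $0$ when $\Theta\le\tau$ and to $1$ when $\Theta\ge2\tau$. The image of $\chi\omega_x$ under $\Phi_x$ has a smooth density $\vartheta$ with respect to the conditional law on the fiber.

Fix finitely many smooth vector fields $F$ that span $\ker D\pi_X$. On the support of $\chi$, lift each one to
$$\tilde F=D\Phi_x^*(D\Phi_xD\Phi_x^*)^{-1}(F\circ\Phi_x).$$
Both $\tilde F$ and $\nabla\chi$ are $O(\tau^{-1})$, and the first derivatives of $\tilde F$ are $O(\tau^{-2})$. Integration by parts on $\Omega_l(x)$ gives, for smooth $\varphi$,
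$$\Big|\int(F\varphi)\,\vartheta\Big|=\Big|\int(\varphi\circ\Phi_x)\operatorname{div}_{\omega_x}(\chi\tilde F)\,d\omega_x\Big|\lesssim\tau^{-2}\|\varphi\|_\infty .$$
Hence $\|\nabla\vartheta\|_1\lesssim\tau^{-2}$.

Enclose each level-$j$ cell in a ball of radius $O(2^{-j})$. These balls have bounded overlap, because the cells are disjoint and have comparable volume. The $L^1$ Poincaré inequality on the balls gives
$$\|\vartheta-\Pi_j\vartheta\|_1\lesssim2^{-j}\tau^{-2}.\tag{3}$$

*Step 5: the second bound.* Split $\omega_x$ into $(1-\chi)\omega_x$ and $\chi\omega_x$. By (2) and (3),
$$|T^l(I-\Pi_j)h(x)|\lesssim(\tau^\alpha+2^{-j}\tau^{-2})\|h\|_\infty .$$
With $\tau=2^{-j/(\alpha+2)}$, the norm of $T^l(I-\Pi_j)$ on $L^\infty$ decays geometrically in $j$. Its norm on $L^1$ is at most $2$. By Riesz–Thorin interpolation, its norm on $L^2$ also decays geometrically, and (1) completes the proof. ∎

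### A.3. Proof of Theorem 4.3

Let $\bar f=\mathbb E[f(X)|X^\circ]$. Put $f_0=\Pi_0\bar f$ and $f_j=(\Pi_j-\Pi_{j-1})\bar f$ for $j\ge1$. These functions are orthogonal and sum to $\bar f$. Define $\bar g$ and $g_j$ in the same way. Lemma A.1 applies to vector-valued functions coordinate by coordinate, with the same constants.

**Lemma A.2.** *There are numbers $1=t_0>t_1\ge t_2\ge\cdots>0$, depending only on the clean model, such that $t_j\lesssim2^{-sj/2}$ and all encoders satisfy*
$$\mathbb E\,u^\top v\le\frac12\sum_{j\ge0}t_j\big(\|f_j\|^2+\|g_j\|^2\big).$$

*Proof.* The channels are independent, and both views determine $C$. Therefore
$$\mathbb E\,u^\top v=\mathbb E\,f_0^\top g_0+\sum_{i,j\ge1}\mathbb E\,f_i^\top g_j .$$
The first term is at most $\frac12(\|f_0\|^2+\|g_0\|^2)$.

Put $\rho'=(1+\rho)/2$ and $t_j=\rho'\min\{1,2^{-s(j-j_0)/2}\}$ for $j\ge1$, with $j_0$ to be chosen. Let $A=\sum_{j\ge1}t_j\|f_j\|^2$ and $B=\sum_{j\ge1}t_j\|g_j\|^2$. By the first bound of Lemma A.1, the terms with $i,j\le j_0$ sum to at most $(\rho/\rho')\sqrt{AB}$.

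By the second bound and $t_j\ge\rho'2^{-sj/2}$,
$$|\mathbb E\,f_i^\top g_j|\lesssim2^{-s\max(i,j)}\|f_i\|\|g_j\|\lesssim2^{-s(i+j)/4}\sqrt{t_it_j}\,\|f_i\|\|g_j\|,$$
with constants independent of $j_0$. By Cauchy–Schwarz, the terms with $\max(i,j)>j_0$ sum to $O(2^{-sj_0/4})\sqrt{AB}$. For large $j_0$, the whole double sum is at most $\sqrt{AB}\le(A+B)/2$. ∎

*Proof of (i).* Draw an independent level $N$ with $\Pr(N\ge j)=t_j$. Given $N$ and the anchor's $W_N$, draw $X'$ afresh from the conditional law of $X$ given $W_N$. Averaging over these hidden variables, conditionally on $X$, defines a kernel. It satisfies
$$\mathbb E\,f(X)^\top f(X')=\mathbb E_N\|\Pi_N\bar f\|^2=\sum_{j\ge0}t_j\|f_j\|^2 .$$
Do the same for $Y$. By Lemma A.2, this sampler matches all encoders.

There are $O(2^{jp})$ labels at level $j$, so $I(X;W_j)\le I(X;C)+O(1+j)$. By convexity of relative entropy, the first kernel has mean cost at most
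$$\sum_j\Pr(N=j)\,I(X;W_j)\le I(X;C)+O(1+\mathbb EN)\le I(X;C)+K .$$
The second kernel is treated in the same way. ∎

For (ii) we truncate $N$, and compensate by using the fact that similarities in $\mathbb R^d$ must fluctuate.

**Lemma A.3.** *Let $u,u',u''$ be independent identically distributed unit vectors in $\mathbb R^d$. Then*
$$\mathbb E\max\{u^\top u',u^\top u''\}\ge\mathbb E\,u^\top u'+\frac{\mathbb E|u-\mathbb Eu|^2}{4d+2}.$$

*Proof.* Let $z,z',z''$ be the centered vectors, and put
$$\Delta=2\,\mathbb E|u^\top(u'-u'')|=\mathbb E\big||z'|^2-|z''|^2-2z^\top(z'-z'')\big| .$$
The expected maximum exceeds $\mathbb E\,u^\top u'$ by $\Delta/4$. Jensen's inequality in $z$ gives
$$\Delta\ge\mathbb E\big||z'|^2-|z''|^2\big|\ge\mathbb E(|z'|-|z''|)^2=2\operatorname{Var}|z| .$$
The first of these inequalities and the triangle inequality give $\Delta\ge\mathbb E|z^\top(z'-z'')|$. By Jensen's inequality in $z''$,
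$$\Delta\ge\mathbb E|z^\top z'|\ge\mathbb E\frac{(z^\top z')^2}{|z||z'|}=\Big\|\mathbb E\frac{zz^\top}{|z|}\Big\|_F^2\ge\frac{(\mathbb E|z|)^2}{d},$$
where $0/0=0$. The last step is the trace inequality behind the Welch bound. Thus $\mathbb E|z|^2\le(d+\frac12)\Delta$. ∎

*Proof of (ii).* Modify the sampler in two ways.

First, replace $N$ by $\min\{N,j_1\}$, where $j_1\geq1$. This lowers the expected similarity by at most $t_{j_1+1}\|\bar f-f_0\|^2$.

Second, when $N=0$, draw two independent candidates given $C$ and keep the one more similar to the anchor. By Lemma A.3, applied conditionally on $C$, this raises the expected similarity by at least
$$\frac{1-t_1}{4d+2}\,\mathbb E|f(X)-f_0|^2\ge\frac{1-t_1}{4d+2}\,\|\bar f-f_0\|^2 .$$

For some $j_1=O(\log d)$, the gain covers the loss. After the same changes for $Y$, the sampler still matches. Conditioning on a cell multiplies the density $dp_{X|C}/dp_X$ by at most $O(2^{j_1p})$, and choosing between two candidates multiplies it by at most $2$. The peak cost is therefore at most $I_C^{\max}+O(\log d)$. ∎

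### A.4. Proofs of Theorems 5.1, 5.4 and 5.5

*Upper bounds.* The bounds for arbitrary channels follow from Lemma 4.2 and Theorem 4.3.

Under $\delta$-noise, both marginal densities are bounded above and below. Given $C$, the clean view lies in any given $\delta$-ball with probability $O(\delta^{\dim\mathcal X-k})$. Hence $dp_{X|C}/dp_X\lesssim\delta^{-k}$, and likewise for $Y$. This gives
$$I_C\le I_C^{\max}\le k\log(1/\delta)+K .$$
In the same way, the joint density of $(X,Y)$ is $O(\delta^{-r})$. The true conditional laws therefore form a matching cross-view sampler with mean cost $I(X;Y)$ and peak cost at most $r\log(1/\delta)+K$. Finally, $V_m\le\log m$ because $\mathcal L_m\ge0$.

*Lower bounds.* Take $\beta=\delta^{-2}$. Let $a=r$ if $c_2=0$, and $a=k$ if $c_2=1$. We find encoders and a number $s_0$ such that
$$\beta(u^\top v-s_0)\ge-K\ \text{ almost surely},\qquad\mathbb E\,e^{\beta(S-s_0)}\le K\delta^a,\tag{4}$$
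where $S$ is the similarity of any type of negative pair in the loss.

Suppose $c_2=0$. The polynomial $-|\Psi(x,y)|^2$ is a finite sum of products of a function of $x$ and a function of $y$. Rescale, and add one private coordinate to each view to make the norms equal to one. This gives encoders in a fixed dimension with $f(x)^\top g(y)=-\gamma|\Psi(x,y)|^2$ for some $\gamma>0$.

By condition 1 and compactness, $|\Psi|\asymp\operatorname{dist}(\cdot,\mathcal Z)$. Positive pairs lie within $O(\delta)$ of $\mathcal Z$, and the $t$-neighborhood of $\mathcal Z$ has volume $O(t^r)$. So (4) holds with $s_0=0$.

Suppose $c_2=1$. Choose a smooth embedding $\iota$ of $\mathcal C$ into a sphere, and put $f=\iota\circ\pi_X$ and $g=\iota\circ\pi_Y$. Positive pairs satisfy $|u-v|\lesssim\delta$, and $\pi_X(X)$ and $\pi_Y(Y)$ have bounded densities on $\mathcal C$. So (4) holds with $s_0=1$.

For the softmax loss, (4) and Jensen's inequality give $\mathcal L_m\le\log(1+Km\delta^a)$. For the sigmoid loss, take $b=\beta s_0+\log(1+m\delta^a)$ and use $\operatorname{sp}(x)\le e^x$ on the negative terms. This gives $\mathcal L_m\le\log(1+m\delta^a)+K$. In both cases,
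$$V_m\ge\min\{\log m,\ a\log(1/\delta)\}-K .$$
For the softmax loss we may also let $m\to\infty$. This proves Theorems 5.1 and 5.4. ∎

*Proof of Theorem 5.5.* The case $c_2=0$ follows from Theorem 5.4. If $c_2=1$ and $\inf\mathcal L_m\le L$, the upper bound above gives
$$\log m-L\le\tfrac kr\log(m\log m)+K\log d .$$
Since $k<r$, the dimension is at least a fixed positive power of $m$ for large $m$.

For the converse, put $n_X=\dim\mathcal X$ and $n_Y=\dim\mathcal Y$. Partition $\mathcal X$ and $\mathcal Y$ into cells of diameter $O(\delta)$, with volumes $\asymp\delta^{n_X}$ and $\asymp\delta^{n_Y}$ respectively. Join two cells by an edge if their product meets the support of $(X,Y)$. By condition 2, cells of $\mathcal X$ have degree $O(\delta^{r-n_Y})$, and cells of $\mathcal Y$ have degree $O(\delta^{r-n_X})$.

Use one coordinate for each edge, and put $\lambda^2=\delta^{n_Y-n_X}$. Map $x$ to $\lambda$ times the indicator of the edges at its cell, and map $y$ to $\lambda^{-1}$ times the corresponding indicator. Positive pairs have inner product $1$. For each type of negative pair, the inner product $S$ is nonnegative and $\mathbb ES\lesssim\delta^r$. For example, within the first view,
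$$\mathbb ES\lesssim\lambda^2\,\delta^{n_X}\,\delta^{r-n_Y}=\delta^r .$$

Let $R=\delta^{-O(1)}$ bound all the norms. Split each view space into $\lceil R^2\delta^{-r}\rceil$ equally likely sets, and give each set a new coordinate. Use this coordinate to raise the norms to exactly $R$. Positive inner products are unchanged, and each $\mathbb ES$ grows by at most $\delta^r$. The dimension is $\delta^{-O(1)}=m^{O(1)}$.

Divide the vectors by $R$, and take $\beta=R^2\log m$ and $b=\log m$. Since $\log\sum_je^{t_j}$ is 1-Lipschitz in the maximum norm, the softmax loss is at most $\log3+O(m\delta^r\log m)$. The sigmoid loss is at most $\log2+2+O(m\delta^r\log m)$, because $\operatorname{sp}((S-1)\log m)\le1/m+S\log m$. Both bounds are $O(1)$. ∎

### A.5. The Bound in Example 5.2

By the Funk–Hecke formula, $P$ multiplies spherical harmonics of degree $l$ by the Legendre value $P_l(0)$. This value is zero for odd $l$. For even $l$,
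$$|P_l(0)|=\binom l{l/2}2^{-l}=\mathbb E\,t^l,\qquad t=|\cos\theta|,\quad\theta\text{ uniform}.$$
Given $t$, sample in each view from the density
$$q_t(x'|x)=\sum_{l\text{ even}}(2l+1)\,t^lP_l(x^\top x').$$
It is nonnegative, being the average of the Poisson kernels with poles $\pm tx$. The mixture over $t$ has eigenvalues $|P_l(0)|$, so it matches all encoders by Cauchy–Schwarz in each degree.

By Jensen's inequality, the relative entropy of $q_t$ is at most
$$\log\int q_t^2=\log\frac{1+3t^4}{(1-t^4)^2}\le-2\log(1-t^2).$$
The mean cost is therefore at most $-4\,\mathbb E\log|\sin\theta|=4\log2$. ∎

### A.6. Proof of Theorem 6.1

The next lemma uses the dual form of the Sinkhorn entropy (Feydy et al., 2019), with a Gaussian test measure.

**Lemma A.4.** *Let $z$ be a bounded random vector in $\mathbb R^d$, and let $\sigma_z^2=\mathbb E|z-\mathbb Ez|^2$. For $0\le\varrho<1$,*
$$-\mathbb E\log\mathbb E'e^{-|z-z'|^2/2}\le(1-\varrho)\sigma_z^2+dI_\varrho,\qquad I_\varrho=-\tfrac12\log(1-\varrho^2).$$

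*Proof.* Let $\mu$ be the law of $z$, and let $H(z)=\mathbb E'e^{-|z-z'|^2/2}$. Write $\langle\cdot,\cdot\rangle$ for the inner product of measures given by this positive definite kernel. The measure $\nu=H^{-1/2}\mu$ satisfies $\langle\nu,\nu\rangle\le1$, because
$$(H(z)H(z'))^{-1/2}\le\tfrac12\big(H(z)^{-1}+H(z')^{-1}\big).$$
For a probability measure $\omega$, Cauchy–Schwarz gives $\langle\nu,\omega\rangle^2\le\langle\omega,\omega\rangle$. By Jensen's inequality,
$$-\mathbb E\log H(z)\le\log\langle\omega,\omega\rangle-2\,\mathbb E\log\int e^{-|z-y|^2/2}\,\omega(dy).$$
For $\omega=\mathcal N(\mathbb Ez,\tau I)$, the right side equals
$$\frac{\sigma_z^2}{1+\tau}+\frac d2\log\frac{(1+\tau)^2}{1+2\tau}.$$
Take $\tau=\varrho/(1-\varrho)$. ∎

*The case $c_2=1$.* Put $\varrho=3/4$, $z=\sqrt\beta\,u$ and $w=\sqrt\beta\,v$. Here $o(\cdot)$ refers to $d\to\infty$, uniformly in $\delta$ and in the near-optimal model. Dropping the cross-view negatives and applying Lemma A.4 gives
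$$V_\infty\le dI_\varrho-\tfrac12\mathcal E,\qquad\mathcal E=\mathbb E|z-w|^2-(1-\varrho)(\sigma_z^2+\sigma_w^2).$$

On the other hand, take $u=G/|G|$, $v=G'/|G'|$ and $\beta=d\varrho/(1-\varrho^2)$. Then $\mathbb E\,u^\top v\to\varrho$, and negative similarities have density proportional to $(1-t^2)^{(d-3)/2}$. Laplace's method gives $J_\infty(d)\ge dI_\varrho-o(d)$. Every near-optimal model therefore has $\mathcal E\le o(d)$.

Write $z=\mathbb Ez+AG+e$ and $w=\mathbb Ew+BG'+e'$, where the remainders are orthogonal to constants and to linear functions of $G$ and $G'$ respectively. Hermite polynomials of degree $l$ have correlation $\varrho^l$. Centered functions of the axes have correlation at most $\max_{l\ge1}|P_l(0)|=1/2$. Hence $\mathbb E\,e^\top e'\le\frac9{16}\|e\|\|e'\|$, and
$$\mathcal E\ge|\mathbb Ez-\mathbb Ew|^2+\tfrac34\|A-B\|_F^2+\tfrac3{16}\big(\|e\|^2+\|e'\|^2\big).\tag{5}$$
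Lemma A.4 with $\varrho=0$ also gives $V_\infty\le\frac12(\sigma_z^2+\sigma_w^2)$. Together with (5), this shows that $\|A\|_F^2\gtrsim d$.

Construct a candidate $Y''$ with a fresh axis and with Gaussian part
$$G''=(1-1/d)\,G+\sqrt{1-(1-1/d)^2}\;\xi,$$
where $\xi$ is a fresh standard Gaussian. Then $Y''$ has the law of $Y$. Put $w''=\sqrt\beta\,g(Y'')$. By (5), in $L^2$,
$$z-w''=o(\|A\|_F),\qquad z-w=A(G-G')+o(\|A\|_F).$$
Markov's inequality applied to $\exp(-|A\xi|^2/(2t^2\|A\|_F^2))$ gives $\Pr(|A\xi|\le t\|A\|_F)\le2t$. Therefore $Y''$ is strictly more similar to the anchor than $Y$ with probability $1-o(1)$. Fix $d\ge5$ so that this probability is at least $1-\varepsilon/8$.

Given $(X,Y)$, the candidate has a density $q$ with respect to $p_Y$. This density depends on neither $\delta$ nor the encoders. Choose $\Lambda$ with $\Pr(q(Y''|X)>\Lambda)\le\varepsilon/8$.

By Markov's inequality, with probability at least $1-\varepsilon/2$ over $(X,Y)$, the candidates that outrank $Y$ and have $q\le\Lambda$ carry conditional probability at least $1/2$. Their $p_Y$-measure is then at least $1/(2\Lambda)$. The accuracy is at most
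$$\varepsilon/2+\big(1-1/(2\Lambda)\big)^{M-1},$$
which is at most $\varepsilon$ for $M\ge M_0$.

*The case $c_2=0$.* Keep $d$ and $M$ fixed, and let constants depend on them. Put
$$\ell=\beta u^\top v-\log\mathbb E'e^{\beta u^\top v'},$$
and let $\ell'$ be its counterpart for the other view. The encoders of Example 5.2 satisfy (4) with $a=1$ and $s_0=1/2$. Every near-optimal model therefore has
$$\tfrac12\,\mathbb E(\ell+\ell')\ge\log(1/\delta)-O(1).$$

Let $i(X,Y)$ be the pointwise mutual information. We have $\mathbb E\,e^{\ell-i}\le1$, so $\mathbb E(\ell-i)_+\le1$. Also, $i$ is at most $\log(1/\delta)+O(1)$ plus the integrable contribution of the Gaussian vectors. Hence $\mathbb E(\ell-\log(1/\delta))_+=O(1)$, and likewise for $\ell'$. Combining these bounds gives
$$\mathbb E|\ell-\log(1/\delta)|=O(1).$$
So $\ell\to\infty$ in probability as $\delta\to0$, uniformly over near-optimal models.

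Given $(X,Y)$, Markov's inequality shows that a negative ties or outranks $Y$ with probability at most $e^{-\ell}$. The error probability is thus at most $\mathbb E\min\{1,Me^{-\ell}\}$, which tends to zero. ∎
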